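# Partially observed quartets attain the minimax rate for high-confidence estimation of cell lineage trees under unbiased errors and missingness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han and Molloy proved that quartet-based estimation of cell lineage trees is consistent under the infinite sites model with unbiased errors and missing values. We determine how many mutations the best possible method needs in the worst case. Let $\alpha$ and $\beta$ be the false positive and false negative rates, with $\alpha+\beta<1$, and let $r$ be the probability that an entry is observed. Suppose every internal edge has mutation probability at least $f\le 1/8$. For $n$ cells and failure probability $\epsilon\le 1/n$, the answer is

$$\frac{\min\{(1-\max\{\alpha,\beta\})^2,\ (\alpha+\beta+f)/r\}}{(1-\alpha-\beta)^4\,r^2f^2}\,\log\frac1\epsilon$$

up to absolute constants. A polynomial-time method attains this rate without knowing $\alpha$, $\beta$, $r$, or $f$. We also find the exact leading constant for known error rates in $(0,1/2)$, in the limit of short edges, many cells, and superpolynomially small $\epsilon$. In this limit, ordinary quartet counts are within a factor of two of optimal on complete data. On sparse data, maximizing quartet support loses a factor of order at least $1/r$.

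## 1 Introduction

Tumor histories are often reconstructed from a matrix that records which mutations were detected in which cells. Some entries of this matrix are wrong, and many may be missing. A standard model places mutations on a cell lineage tree under the infinite sites assumption and then corrupts the entries independently (Jahn et al. 2016; Kizilkale et al. 2022). Han and Molloy (2023) call this the infinite sites plus unbiased error and missingness (IS+UEM) model.

Han and Molloy showed that the corruption multiplies the difference between two quartet probabilities by $(1-\alpha-\beta)^2(1-\gamma)^4$, where $\gamma$ is the probability of a missing value. They deduced that maximizing quartet support is consistent, even for unresolved trees, when error is measured by false negative branches. They also found that triplets can be anomalous. Their guarantees concern the limit of infinitely many mutations, and they point out that tumor data sets may contain few. This leaves open how many mutations are needed, and how much of the loss in their formula is unavoidable.

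Data requirements have been studied under other models. A branch of length $f$ requires order $f^{-2}$ sites under finite-state Markov models (Steel and Székely 2002). Order $f^{-1}\log n$ characters can suffice without homoplasy (Mossel and Steel 2004). Exact ASTRAL (Mirarab et al. 2014) needs order $f^{-2}\log n$ genes for binary species trees (Shekhar et al. 2018). There are also guarantees for CRISPR lineage tracing (Wang et al. 2023) and for randomly sampled noisy quartets (Arvanitakis et al. 2026). We know of no published bound that determines the joint effect of short edges, errors, and missing values under IS+UEM.

Our main result determines this effect for all error and missingness rates allowed by Han and Molloy, up to absolute constants, when $f\le1/8$ and $\epsilon\le1/n$ (Theorems 1 and 2). The optimal dependence on $r=1-\gamma$ changes from $r^{-3}$ to $r^{-2}$ as the data become sparse. The $r^{-3}$ regime disappears if we assume only that true quartets are the most probable (Theorem 3). We then identify the exact asymptotic constant, which is attained by a corrected *triplet* statistic (Theorem 4). Finally, we use these results to measure how far methods based on fully observed quartets can be improved (Theorems 5 and 6).

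## 2 Preliminaries

We first fix notation for trees, the model, and the number of mutations required.

### 2.1 Phylogenetic Trees

Let $N$ be a rooted tree, possibly non-binary, on a set $X$ of $n\ge4$ cells, and let $u(N)$ be its unrooted version. The *cluster* of an edge is the set of cells below it. Any two clusters are nested or disjoint. An edge is *internal* if its cluster has at least two cells. A tree *refines* $u(N)$ if it contains every bipartition of $u(N)$, so that it has no false negative branches.

A tree *displays* the quartet $ab|cd$ if some edge separates $a,b$ from $c,d$. We use the $Q^*$ method of Berry and Gascuel (2000). Its input is a set $Q$ with at most one quartet on each four cells. In $O(n^4)$ time, it returns the tree formed by the bipartitions all of whose quartets lie in $Q$. If $Q$ is the set of quartets displayed by a tree, the method returns that tree.

### 2.2 Mutations and Models of Evolution

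The data are $k$ independent columns, one per mutation. Under the IS model, the edges of $N$ carry probabilities that sum to one. An edge is drawn, and the true column $G\in\{0,1\}^X$ is the indicator of its cluster. Given $G$, the observed entries $x_i\in\{0,1,?\}$ are independent, and $x_i$ has distribution $p_{G_i}$, where

$$p_0=\big(r(1-\alpha),\ r\alpha,\ \gamma\big),\qquad p_1=\big(r\beta,\ r(1-\beta),\ \gamma\big),\qquad r=1-\gamma>0.$$

We assume $\alpha+\beta<1$. The case $\alpha+\beta>1$ reduces to this one by exchanging the observed symbols 0 and 1.

A column *implies* $ab|cd$ if it reads 1100 or 0011 on $(a,b,c,d)$. Let $\ell(q)$ be the probability that the true column implies $q$. Checking the 16 patterns gives

$$(G_a-G_d)(G_b-G_c)=\mathbf 1[G\text{ implies }ab|cd]-\mathbf 1[G\text{ implies }ac|bd].\tag{1}$$

The *Maximum Quartet Support Supertree* (MQSS) problem weights each quartet by the number of observed columns that imply it. It asks for a binary tree whose displayed quartets have maximum total weight.

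### 2.3 The Number of Mutations Required

Let $\mathcal N(n,f)$ be the set of IS model trees on $n$ cells in which every internal edge has probability at least $f$.

**Definition 1.** *$K(n,f,\epsilon)$ is the least $k$ for which some estimator, given $k$ mutations from any $N\in\mathcal N(n,f)$, returns a refinement of $u(N)$ with probability at least $1-\epsilon$. The estimator may know $\alpha,\beta,\gamma$, and $f$.*

Throughout, logarithms are natural, and

$$\lambda=1-\alpha-\beta,\qquad \nu=1-\max\{\alpha,\beta\},\qquad \eta=\alpha+\beta+f,\qquad \Phi=\frac{\min\{\nu^2,\ \eta/r\}}{\lambda^4r^2f^2}.$$

We use Bernstein's inequality in the following form. Let $\bar Z$ be the average of $k$ independent copies of $Z$, where $|Z|\le B$, $\mathbb EZ=\mu$, and $\mathbb EZ^2\le q$. Then, for $s>0$,

$$\mathbb P(\bar Z\le\mu-s)\le\exp\left(-\frac{ks^2}{2q+4Bs/3}\right).\tag{2}$$

## 3 Estimation from partially observed quartets

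We begin with the upper bound. Fix an ordered tuple $(a,b,c,d)$ of distinct cells and a symbol $z\in\{0,1\}$. For an observed column $x$, let $e_i=\mathbf 1[x_i=z]$ and $o_i=\mathbf 1[x_i\ne{?}]$. Define

$$Z_2=(e_a-e_d)(e_b-e_c),\qquad Z_3=o_bo_cZ_2,\qquad Z_4=o_ao_bo_co_dZ_2 .$$

Each takes values in $\{-1,0,1\}$ and compares $ab|cd$ with $ac|bd$. By Equation 1, $Z_4$ is the usual comparison, which discards a column if any of the four entries is missing. The statistic $Z_2$ instead fills in missing entries with a constant, a device familiar from covariance estimation (Lounici 2014). The statistic $Z_3$ fills them in for $a$ and $d$ only.

**Lemma 1.** *For any distribution of $G$ and $j\in\{2,3,4\}$, we have $\mathbb EZ_j=r^j\lambda^2\big(\ell(ab|cd)-\ell(ac|bd)\big)$.*

*Proof.* We have $\mathbb E[e_a-e_d\mid G]=\pm r\lambda(G_a-G_d)$ and $\mathbb E[o_ao_d(e_a-e_d)\mid G]=\pm r^2\lambda(G_a-G_d)$, where the sign depends only on $z$. The same holds for $b,c$. The two pairs are independent given $G$, so the claim follows from Equation 1. □

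The case $j=4$ is Equation 4 of Han and Molloy. The other two statistics have larger means, and we next bound their second moments.

**Lemma 2.** *(i) For one of the two symbols $z$, $\mathbb P(Z_2\neq0)\le4r^2\nu^2$, whatever the distribution of $G$.*

*(ii) Under the IS model, suppose that $u(N)$ displays $ab|cd$, and let $\ell=\ell(ab|cd)$. For $z=1$ and at least one of the orders $(a,b,c,d)$ and $(b,a,d,c)$, we have $\mathbb P(Z_3\ne0)\le4r^3(\alpha+\beta+\ell)$.*

Both orders in (ii) compare $ab|cd$ with $ac|bd$.

*Proof.* (i) Given $G$, the probability that $e_i=1$ is at most $r(1-\beta)$ if $z=1$, and at most $r(1-\alpha)$ if $z=0$. For the better symbol, each factor of $Z_2$ is therefore nonzero with conditional probability at most $2r\nu$.

(ii) The restrictions of the clusters to $\{a,b,c,d\}$ are nested or disjoint, so at most one set of size three occurs among them. The two orders exchange the roles of $\{a,d\}$ and $\{b,c\}$. We may thus assume that this set, if it exists, contains both $b$ and $c$. Condition on $G$, and note that $\mathbb P(e_a\ne e_d\mid G)\le2r$. There are three cases.

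*Case 1: $G_b=G_c$.* The entries of $b$ and $c$ are observed and different with probability at most $2r^2(\alpha+\beta)$. Hence $\mathbb P(Z_3\ne0\mid G)\le4r^3(\alpha+\beta)$.

*Case 2: $G_a=G_d=0$.* Here $\mathbb P(e_a\ne e_d\mid G)\le2r\alpha$, so $\mathbb P(Z_3\ne0\mid G)\le2r^3\alpha$.

*Case 3: neither holds.* Our assumption excludes $G_a=G_d=1$, so $G$ implies $ab|cd$ or $ac|bd$. The latter is impossible on $N$. This case therefore has probability $\ell$, and $\mathbb P(Z_3\neq0\mid G)\le2r^3$. □

**The estimator.** Set $L=\log(5n^4/\epsilon)$. For every ordered tuple, both symbols, and $j\in\{2,3\}$, test whether

$$\sum Z_j>\sqrt{2L\sum|Z_j|},\tag{3}$$

where the sums run over the columns. Say that $ab|cd$ *beats* $ac|bd$ if some test comparing them in this direction passes. Keep each quartet that beats both of its alternatives, unless another quartet on the same cells also does. Apply the $Q^*$ method to the kept quartets. This takes $O(kn^4)$ time and uses no parameter except $\epsilon$.

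**Theorem 1.** *Let $N\in\mathcal N(n,f)$. If $k\ge64\,\Phi\log(5n^4/\epsilon)$, then the estimator returns exactly $u(N)$, including its polytomies, with probability at least $1-\epsilon$.*

*Proof.* First consider a statistic with mean at most zero. Conditional on the columns where it is nonzero, its values there are independent signs with mean at most zero. By Hoeffding's inequality, its test passes with probability at most $e^{-L}$. There are at most $4n^4$ tests.

Now let $ab|cd$ be displayed by $u(N)$, so that $\ell(ab|cd)\ge f$, and fix one alternative. For a statistic $Z$ comparing the two, write $\mu=\mathbb EZ$ and $q=\mathbb P(Z\ne0)\ge\mu$. The function $\ell^2/(\alpha+\beta+\ell)$ increases with $\ell$. Lemmas 1 and 2 therefore provide a tested statistic with

$$\frac{\mu^2}{q}\ge\max\left\{\frac{r^2\lambda^4f^2}{4\nu^2},\ \frac{r^3\lambda^4f^2}{4\eta}\right\}=\frac1{4\Phi}.$$

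Thus $kq\ge k\mu^2/q\ge16L$. The Chernoff bound gives $\mathbb P(\sum|Z|>2kq)\le e^{-kq/3}\le e^{-L}$. Equation 2 gives $\mathbb P(\sum Z\le k\mu/2)\le e^{-3k\mu^2/(32q)}\le e^{-L}$. Outside these two events,

$$\sum Z>k\mu/2\ge\sqrt{4Lkq}\ge\sqrt{2L\sum|Z|},$$

and the test passes.

Except with probability $\big(4n^4+4\binom n4\big)e^{-L}\le\epsilon$, the kept quartets are thus exactly those displayed by $u(N)$. □

## 4 A matching lower bound for all estimators

We now show that $\Phi$ cannot be improved. We use a form of the testing bound of Shannon et al. (1967), and we include its short proof because we will need its leading constant. For distributions $P,P'$ on a finite set, let

$$h=1-\sum\sqrt{PP'}=\frac12\sum\frac{(P-P')^2}{(\sqrt P+\sqrt{P'})^2}.\tag{4}$$

**Lemma 3.** *Suppose that an involution of the sample space exchanges $P$ and $P'$, and that $h<1$. Suppose that two disjoint events, determined by $k$ independent samples, have probability at least $1-\epsilon$ under $P$ and $P'$, respectively. Then $t=kh/(1-h)$ satisfies*

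$$t+\sqrt{2t}\ge\log\frac1{2\epsilon}.$$

*In particular, $t\ge\frac1{10}\log(1/\epsilon)$ for $\epsilon\le1/4$, and $t\ge(1-o(1))\log(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* Draw $k$ independent samples from $\sqrt{PP'}/(1-h)$, and let $S$ be the sum of their values of $\log(P/P')$. By symmetry, each summand has mean zero. The inequality $|\log v|\le|v^{1/2}-v^{-1/2}|$, applied with $v=\sqrt{P/P'}$, gives $\sqrt{PP'}\log^2(P/P')\le4(\sqrt P-\sqrt{P'})^2$. Hence $\mathbb ES^2\le8t$. By Jensen's inequality,

$$2\epsilon\ge\sum\min\{P^{\otimes k},P'^{\otimes k}\}=(1-h)^k\,\mathbb Ee^{-|S|/2}\ge e^{-t-\sqrt{2t}}.$$

For $\epsilon\le1/4$, put $y=\frac12\log(1/\epsilon)\ge\log2$. Then $\log(1/(2\epsilon))\ge y$, whereas $t<y/5$ would give $t+\sqrt{2t}<y$. □

**Two model trees.** Let the root of $N$ have as children the subtree $((a,b),c)$ and the other $n-3$ cells. Give the edges above $a$, $b$, $c$, $\{a,b\}$, and $\{a,b,c\}$ the probabilities $\omega_{100}$, $\omega_{010}$, $\omega_{001}$, $\omega_{110}=f$, and $\omega_{111}$. Divide the remaining probability $\omega_{000}$ equally among the other pendant edges. Obtain $N'$ by exchanging the labels $b$ and $c$. No tree refines both $u(N)$ and $u(N')$, so Lemma 3 applies to any estimator that succeeds on both.

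Write a column as $(x,y)$, where $x$ is its part on $(a,b,c)$. For $g\in\{0,1\}^3$, let $P_g=p_{g_1}\otimes p_{g_2}\otimes p_{g_3}$. Let $R_0$ be the distribution of $y$ when none of the other cells is mutated. Let $R_1$ be its distribution when one of them, chosen uniformly, is mutated. The column distributions $P$ and $P'$ under $N$ and $N'$ satisfy

$$P(x,y)=R_0(y)\sum_{g\ne000}\omega_gP_g(x)+\omega_{000}R_1(y)P_{000}(x),\qquad P-P'=f\,R_0(y)\,\Delta_\theta(x),\tag{5}$$

where $\omega_{101}=\omega_{011}=0$, $\theta=(\omega_{010}-\omega_{001})/f$, and

$$\Delta_\theta=P_{110}-P_{101}+\theta\,(P_{010}-P_{001}).$$

**Theorem 2.** *For $n\ge4$, $f\le1/8$, and $\epsilon\le1/4$,*

$$\frac{\Phi}{1000}\log\frac1\epsilon\ \le\ K(n,f,\epsilon)\ \le\ \left\lceil64\,\Phi\log\frac{5n^4}\epsilon\right\rceil .$$

*In particular, $K(n,f,\epsilon)=\Theta(\Phi\log(1/\epsilon))$ for $\epsilon\le1/n$, with absolute constants.*

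*Proof.* The upper bound is Theorem 1. For the lower bound, take $\omega_{111}=\omega_{100}=\omega_{010}=1/6$ and $\omega_{001}=1/6+f$. Both trees lie in $\mathcal N(n,f)$. We have $\theta=-1$, and the difference factors:

$$\Delta_{-1}=(p_1-p_0)\otimes(p_1\otimes p_0-p_0\otimes p_1).$$

It vanishes unless $x_a$ is observed and $x_b\ne x_c$. Put

$$M=P_{111}+P_{100}+P_{010}+P_{001},\qquad W=M+f(P_{110}+P_{101}).$$

Since $P+P'\ge R_0W/3$, Equations 4 and 5 give

$$h\le\frac32f^2\sum_x\frac{\Delta_{-1}(x)^2}{W(x)}.\tag{6}$$

*Case 1: exactly one of $x_b,x_c$ is missing.* Say $x_c={?}$. Then $|\Delta_{-1}|=\gamma r^2\lambda^2$. The four true patterns in $M$ restrict to all four patterns on $(a,b)$, and likewise on $(a,c)$. Hence $M(x)=\gamma r^2m(x_a)m(x_b)$, where $m(0)=1-\alpha+\beta$ and $m(1)=1+\alpha-\beta$ are both at least $\nu$. The patterns of this case contribute at most

$$\sum\frac{\Delta_{-1}^2}{M}=2\gamma r^2\lambda^4\left(\frac1{m(0)}+\frac1{m(1)}\right)^2=\frac{8\gamma r^2\lambda^4}{(1-(\alpha-\beta)^2)^2}\le\frac{8r^2\lambda^4}{\nu^2}.\tag{7}$$

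*Case 2: all three entries are observed.* Then $|\Delta_{-1}|=r^3\lambda^2$, because $(1-\alpha)(1-\beta)-\alpha\beta=\lambda$. The larger of $1-\alpha$ and $1-\beta$ exceeds $1/2$, and the smaller is $\nu$. Therefore

$$W(010)\ge r^3(1-\alpha)^2(1-\beta)\ge r^3\nu^2/2.$$

Keeping the terms $P_{111}$, $P_{100}$, and $fP_{110}$ similarly gives

$$W(110)\ge r^3\big[(1-\beta)^2\beta+(1-\beta)\alpha(1-\alpha)+f(1-\beta)^2(1-\alpha)\big]\ge r^3\nu^2\eta/2.$$

The patterns 001 and 101 are symmetric to these. As $\eta\le9/8$, the four patterns contribute at most

$$\frac{4r^3\lambda^4(1+\eta)}{\nu^2\eta}\le\frac{9r^3\lambda^4}{\nu^2\eta}.\tag{8}$$

*Combining the cases.* Either $\nu\ge1/2$ or $\eta>1/2$, so $\nu^2\eta/r\ge\frac14\min\{\nu^2,\eta/r\}$. Equations 6–8 then give $h\le\frac32(8+36)/\Phi=66/\Phi$. Also, $h$ is at most the total variation distance between $P$ and $P'$, which is at most $2f\le1/4$. Thus $t\le88k/\Phi$, and Lemma 3 completes the proof. □

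For $\alpha,\beta\le1/4$, the theorem gives three regimes.

| Regime | Order of $\Phi$ |
|---|---|
| $\alpha+\beta\le f\le r$ | $1/(r^3f)$ |
| $f\le\alpha+\beta\le r$ | $(\alpha+\beta)/(r^3f^2)$ |
| $r\le\max\{f,\alpha+\beta\}$ | $1/(r^2f^2)$ |

Han and Molloy also treat general mutation models without anomalous quartets. Say that a distribution of $G$ has *quartet gap $f$* on a tree if two conditions hold. Each displayed quartet is more probable than either alternative by at least $f$, and the three quartets on any unresolved four cells are equally probable. Over this larger class, only the last regime remains.

**Theorem 3.** *Theorems 1 and 2 hold for the class of all distributions with quartet gap $f$, with $\Phi$ replaced by $\Phi'=\nu^2/(\lambda^4r^2f^2)$.*

*Proof.* For the upper bound, repeat the proof of Theorem 1 using $Z_2$ for the displayed quartets. A quartet that is not displayed has an alternative against which all its statistics have mean at most zero, so it is not kept.

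For the lower bound, write $s_i=2G_i-1$ and give $G$ probability $2^{-n}(1+4fs_as_b)$. For distinct $i,j$, we have $\mathbb E\,G_iG_j=1/4+f\,\mathbf 1[\{i,j\}=\{a,b\}]$. By Equation 1, this distribution has quartet gap $f$ on the tree whose only internal branch cuts off $\{a,b\}$.

Let $\bar p=(p_0+p_1)/2$ and $\psi=(p_1-p_0)/(p_1+p_0)$. The observed column has distribution

$$P(x)=\big(1+4f\psi(x_a)\psi(x_b)\big)\prod_i\bar p(x_i)\ge\frac12\prod_i\bar p(x_i).$$

Obtain $P'$ by exchanging $b$ and $c$. Under $\bar p$, we have $\mathbb E\psi=0$ and $\mathbb E\psi^2\le r\lambda^2/\nu\le1$. Equation 4 gives $h\le8f^2(\mathbb E\psi^2)^2\le8/\Phi'\le1/8$, and Lemma 3 applies. □

## 5 Corrected triplets attain the exact constant

We next determine the leading constant. In this section, $\alpha,\beta\in(0,1/2)$ and $\gamma\in[0,1)$ are fixed and known. Let $\Omega$ be the common support of $p_0$ and $p_1$, and let $\mathbb E_g$ denote expectation under $P_g$.

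**Definition 2.** *A triplet score is a function $T:\Omega^3\to\mathbb R$ that changes sign when its last two arguments are exchanged and satisfies $\mathbb E_{110}T=1$ and $\mathbb E_{010}T=0$. With $\mathcal B=\{000,100,010,001,111\}$, define*

$$V=V(\alpha,\beta,\gamma)=\min_T\ \max_{g\in\mathcal B}\ \mathbb E_gT^2 .$$

A triplet score has mean zero for every $g\in\mathcal B$. Such scores exist, as Lemma 4 below shows. Every $P_g$ has full support, so the minimum is attained and is positive. Thus $V$ is the value of a convex program in at most 27 variables.

**The triplet rule.** Fix an optimal $T$. Accept a set $Y$ of at least two cells if the sum of $T(x_a,x_b,x_c)$ over the columns is positive for all distinct $a,b\in Y$ and all $c\notin Y$. This is a strong-cluster construction of the kind studied by Bryant and Berry (2001).

Accepted sets are nested or disjoint. Otherwise, cells $a\in Y\cap Y'$, $b\in Y\setminus Y'$, and $c\in Y'\setminus Y$ would make a sum and its negative both positive. The rule returns the tree with the accepted sets as clusters.

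This tree can be found in polynomial time. Start with a pair, and repeatedly add any outside cell that violates the acceptance condition. The result is the smallest accepted set containing the pair, and every accepted set arises in this way.

**Theorem 4.** *Fix $\alpha,\beta\in(0,1/2)$ and $\gamma\in[0,1)$.*

*(i) There is a constant $C=C(\alpha,\beta,\gamma)$ such that, for every $N\in\mathcal N(n,f)$, the triplet rule returns a refinement of $u(N)$ with probability at least $1-\epsilon$ whenever $k\ge(2V+Cf)f^{-2}\log(n^3/\epsilon)$.*

*(ii) For every $\delta>0$, there are $f_0,\epsilon_0>0$ and $n_0$ such that $K(n,f,\epsilon)\ge(1-\delta)\,2Vf^{-2}\log(1/\epsilon)$ whenever $f\le f_0$, $\epsilon\le\epsilon_0$, and $n\ge n_0$.*

*Consequently, as $f\to0$, $n\to\infty$, and $\log(1/\epsilon)/\log n\to\infty$,*

$$K(n,f,\epsilon)=(2V+o(1))\,\frac{\log(1/\epsilon)}{f^2}.\tag{9}$$

*Proof.* (i) Let $Y$ be a cluster of $N$, with distinct $a,b\in Y$ and $c\notin Y$. The true pattern on $(a,b,c)$ is 110 with some probability $\ell\ge f$, and otherwise lies in $\mathcal B$. With $B=\max|T|$, we get $\mathbb ET=\ell$ and $\mathbb ET^2\le V+B^2\ell$. Set $C=2B^2+4B/3$. By Equation 2, the sum is nonpositive with probability at most

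$$\exp\left(-\frac{k\ell^2}{2V+C\ell}\right)\le\exp\left(-\frac{kf^2}{2V+Cf}\right).$$

A union bound over ordered triples shows that all clusters of $N$ are accepted with probability at least $1-\epsilon$.

(ii) We obtain the two model trees from the dual of the program defining $V$. Dualities of this kind between estimators and hardest two-point problems go back to Donoho and Liu (1991).

**Claim.** *There are a distribution $w$ on $\mathcal B$ with $w_{010}=w_{001}$ and a real number $\theta$ such that $P_w=\sum_gw_gP_g$ satisfies $\sum_x\Delta_\theta^2/P_w=4/V$.*

The function $\sum_xP_wT^2$ is convex in $T$ and linear in $w$, and $w$ ranges over a compact simplex. By the minimax theorem, some $w$ satisfies $\min_T\sum_xP_wT^2=V$. Since $T^2$ is symmetric in its last two arguments, we may take $w_{010}=w_{001}$.

Let $T_w$ attain this minimum. Within the space of antisymmetric functions, the two constraints on $T$ fix its inner products with $P_{110}-P_{101}$ and $P_{010}-P_{001}$. The function $P_wT_w$ is antisymmetric, so the Lagrange condition reads

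$$P_wT_w=\mu_1(P_{110}-P_{101})+\mu_2(P_{010}-P_{001}).$$

Multiplying by $T_w$ and summing gives $V=2\mu_1$. For $\theta=\mu_2/\mu_1$, we then have $\Delta_\theta=2P_wT_w/V$, which proves the claim.

**The model trees.** Fix a small $\tau>0$. In the construction of Section 4, take $\omega_g=(1-f)\big((1-\tau)w_g+\tau/5\big)$ for $g\in\mathcal B$. Then add $\theta f/2$ to $\omega_{010}$ and subtract it from $\omega_{001}$. For sufficiently small $f$, every $g\in\mathcal B$ has $\omega_g\ge\max\{f,(1-\tau)w_g\}$. Both trees therefore lie in $\mathcal N(n,f)$.

With $\Lambda=R_1/R_0$, Equation 5 shows that both $P$ and $P'$ are at least

$$(1-\tau)\,P_w(x)\,R_0(y)\min\{1,\Lambda(y)\}.$$

By Equation 4 and the claim,

$$h\le\frac{f^2}{2V(1-\tau)}\ \mathbb E_{R_0}\max\{1,1/\Lambda\}.\tag{10}$$

Now $\Lambda$ is the average of the $n-3$ ratios $p_1(y_i)/p_0(y_i)$. Under $R_0$, these are independent and identically distributed, have mean one, and are at least $\beta$. By the law of large numbers and bounded convergence, the expectation in Equation 10 tends to one as $n\to\infty$. It does not depend on $f$. Choosing $\tau$ small and applying Lemma 3 proves (ii). □

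If $w_{000}=0$, we can discard the term containing $R_1$ in Equation 5. Equation 10 then holds without the expectation, for every $n\ge4$.

We can evaluate $V$ for complete data and bound it closely for sparse data. Put $v_0=\alpha(1-\alpha)$ and $v_1=\beta(1-\beta)$.

**Lemma 4.** *(i) For $\gamma=0$, the only triplet score is $T=(x_a-\alpha)(x_b-x_c)/\lambda^2$, and $V$ equals*

$$V_0=\frac{2\max\{v_0,v_1\}\,(\lambda^2+v_1)}{\lambda^4}.$$

*(ii) For every $\gamma$, we have $8\lambda^4r^2V\le1+3r$. As $r\to0$, we have $8\lambda^4r^2V\ge(1-(\alpha-\beta)^2)^2-O(r)$.*

*Proof.* (i) The antisymmetric functions on $\{0,1\}^3$ are spanned by $x_b-x_c$ and $x_a(x_b-x_c)$, and the two constraints determine $T$. The values of $\lambda^4\mathbb E_gT^2$ for $g=000,010,100,111$ are

$$2v_0^2,\qquad v_0(\lambda^2+v_0+v_1),\qquad 2v_0(\lambda^2+v_1),\qquad 2v_1(\lambda^2+v_1).$$

Because $\lambda^2+v_1-v_0=\lambda(1-2\alpha)>0$, the third value exceeds the first two.

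(ii) Let $s_i$ be $1$, $-1$, or $0$ when $x_i$ is $1$, $0$, or missing. Then $\mathbb E[s_i\mid G]=2r\lambda G_i-r(1-2\alpha)$, so

$$T=\frac{\big(s_a+r(1-2\alpha)\big)(s_b-s_c)}{4\lambda^2r^2}$$

is a triplet score. For $g\in\{100,111\}$, the two factors in the numerator have second moments at most $r+3r^2$ and $2r$. For the other $g\in\mathcal B$, these moments are at most $r$ and $2r+2r^2$. This proves the upper bound.

Every triplet score satisfies $\sum_xT\Delta_{-1}=2$. Applying the Cauchy–Schwarz inequality to an optimal $T$, with the mixture $M/4$, gives $1\le V\sum_x\Delta_{-1}^2/M$. Equation 7 evaluates the incomplete patterns in this sum, and the complete patterns contribute $O(r^3)$. □

The difference between two raw triplet counts is the sum of $x_a(x_b-x_c)$. Its mean contains a term proportional to $\alpha$, which causes the anomalous triplets found by Han and Molloy. Replacing $x_a$ by $x_a-\alpha$ removes that term. On complete data, this correction yields a method that is exactly optimal in the limit of Equation 9.

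## 6 The efficiency of fully observed quartets

We now compare ordinary quartet counts with the optimum. The *dominant quartet rule* applies $Q^*$ to the quartets that are implied by strictly more columns than either alternative.

**Theorem 5.** *Fix $\alpha,\beta\in(0,1/2)$ and $\gamma\in[0,1)$, and let*

$$V_Q=\frac{V_0}{r^4}\left(1+\frac{v_0}{\lambda^2+v_1}\right)<\frac{2V_0}{r^4}.$$

*There is a constant $C'=C'(\alpha,\beta,\gamma)$ such that, for $N\in\mathcal N(n,f)$ and $k\ge(2V_Q+C'f)f^{-2}\log(n^4/\epsilon)$, the following holds with probability at least $1-\epsilon$. The dominant quartet rule returns a refinement of $u(N)$. If $u(N)$ is binary, it is also the unique optimal solution to MQSS.*

*Proof.* Let $ab|cd$ be displayed, and let $\ell=\ell(ab|cd)\ge f$. The statistic $Z=Z_4/(r^4\lambda^2)$ has mean $\ell$. Unless $G$ implies $ab|cd$, we have $G_a=G_d$ or $G_b=G_c$.

Two observed entries with equal true states differ with probability at most $2\max\{v_0,v_1\}\le1/2$. With unequal true states, they differ with probability $\lambda^2+v_0+v_1=(1-\alpha)(1-\beta)+\alpha\beta\ge1/2$. Hence

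$$\mathbb EZ^2\le\frac{2\max\{v_0,v_1\}(\lambda^2+v_0+v_1)+\ell}{r^4\lambda^4}=V_Q+\frac{\ell}{r^4\lambda^4}.$$

Apply Equation 2 as in Theorem 4(i), and take a union bound. With probability at least $1-\epsilon$, every displayed quartet has a larger count than both alternatives. Both conclusions follow. □

For complete data, then, no method can improve on the dominant quartet rule by a factor of two in the limit of Equation 9. Han and Molloy illustrate their results with $\alpha=0.001$ and $\beta=0.2$, taken from Kizilkale et al. (2022). For these rates, the possible improvement is less than 0.13%. Missing data change the conclusion.

**Theorem 6.** *Let $n\ge4$, $f\le1/8$, and $\epsilon\le1/4$. Suppose that, for every $N\in\mathcal N(n,f)$, all optimal solutions to MQSS given $k$ mutations refine $u(N)$ with probability at least $1-\epsilon$. Then*

$$k\ge\frac{\nu^2\eta}{200\,\lambda^4r^3\min\{1,nr\}\,f^2}\,\log\frac1\epsilon .$$

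*Moreover, for fixed $\alpha,\beta\in(0,1/2)$, $\gamma\in[0,1)$, and $\delta>0$, and for all sufficiently small $f$ and $\epsilon$, uniformly in $n$,*

$$k\ge(1-\delta)\,\frac{2V_0}{r^3f^2}\,\log\frac1\epsilon .$$

*Proof.* Consider two trees $N,N'$ as in Section 4. Let $S$ be the sum, over $d\notin\{a,b,c\}$, of the count of $ab|cd$ minus the count of $ac|bd$. Every binary refinement of $u(N)$ contains the subtree $((a,b),c)$. Exchanging $b$ and $c$ in such a tree changes only the quartets containing all of $a,b,c$, and it lowers the score by $S$. Success on $N$ therefore requires $S>0$. Likewise, success on $N'$ requires $S<0$.

Replace a column by a blank symbol unless $a$, $b$, $c$, and at least one other cell are observed. This does not change $S$, so Lemma 3 applies to the censored columns. The blank has the same probability under both trees, so Equation 4 is now summed only over the retained columns.

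For the trees in Theorem 2, only Case 2 remains. The values of $y$ with an observed entry have total $R_0$-probability at most $\min\{1,nr\}$. Thus

$$h\le\frac32\cdot\frac{9f^2r^3\lambda^4\min\{1,nr\}}{\nu^2\eta}.$$

We still have $h\le1/4$, and Lemma 3 gives the first bound.

For the second bound, use the $w$ and $\theta$ obtained for $\gamma=0$ in the proof of Theorem 4. By Lemma 4(i), we can take $w$ concentrated on 100 or on 111, so $w_{000}=0$. On complete patterns $x$, missingness multiplies every $P_g(x)$ by $r^3$. The sum of $\Delta_\theta^2/P_w$ over these patterns is therefore $4r^3/V_0$. The derivation of Equation 10 gives $h\le r^3f^2/(2V_0(1-\tau))$, and Lemma 3 completes the proof. □

Combining Theorems 4 and 6 with Lemma 4(ii) gives the following.

**Corollary 1.** *Fix $\alpha,\beta\in(0,1/2)$ and $\gamma\in[0,1)$. In the limit of Equation 9, the worst-case number of mutations needed by MQSS exceeds $K(n,f,\epsilon)$ by a factor of at least*

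$$\frac{16\max\{v_0,v_1\}(\lambda^2+v_1)}{r(1+3r)}-o(1).$$

For $\alpha=0.001$ and $\beta=0.2$, this factor exceeds 15 when 10% of the entries are observed. It exceeds 96 when 2% are observed.

## 7 Discussion

The two factors in Han and Molloy's formula play different roles. The factor $(1-\alpha-\beta)^2$ reflects a loss that no estimator can avoid, and on complete data their quartet counts leave little room for improvement in the worst case. The factor $(1-\gamma)^4$ is partly a consequence of discarding incomplete quartets. Theorem 1 shows that the discarded information can be recovered without estimating any error rate.

Incomplete patterns help even when there are no errors. For the trees in Theorem 2 with $\alpha=\beta=0$, a column from $N$ conflicts with $N'$ only if it reads 110 on $(a,b,c)$. This happens with probability $r^3f$. When $r$ is much smaller than $f/\log(n/\epsilon)$, our estimator recovers $u(N)$ before any such column is likely to appear. Both trees then fit the data as perfect phylogenies, and the evidence lies in how often pairs of cells share a mutation.

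Our results have three limitations. First, for $\epsilon>1/n$, the bounds in Theorem 2 can differ by a factor of order $\log n$. Second, the exact constant is attained with known error and missingness rates, while the method that does not know them is optimal only up to a constant factor. Third, all the bounds concern the worst case. The hard trees place substantial probability on edges next to a short branch, and trees with evenly spread mutations may need less data.
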